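\documentclass[journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathcal{P}_{\mathcal K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of Removing Zero-Sum Initialization in Distributed Optimization with Coupled Constraints over Time-Varying Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact algorithms for constraint coupled optimization over time-varying networks usually keep auxiliary variables that must sum to zero, and they do not recover once this sum is disturbed.
On a fixed undirected graph, the requirement can be removed with memory and message sizes independent of the number $N$ of agents.
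We prove that on time-varying graphs the cost is linear in $N$ for two broad classes of protocols.
The first contains all differentiable protocols that communicate through weighted averages of $d$-dimensional messages, with arbitrary memory, identifiers, and clocks.
If the relative error tends to zero uniformly over doubly stochastic weights near the uniform ones, then halving a small inconsistency that occurs late in the run takes at least $(N-4)/(4d)$ rounds in the worst case.
This order is attained for $d\ge2$, and recovery in $T\ll N/d$ rounds forces an error floor exponential in $T$.
The second class contains all continuous time-invariant protocols whose states converge, uniformly on bounded data.
With $r$ coupled constraints and jointly connected graphs, correctness from every initial state requires $(N-1)r$ real numbers of memory at every agent, and on a quadratic dispatch problem every agent learns all private demands.
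An algorithm with exactly this memory solves the nonsmooth strongly convex problem with row stochastic weights, a fixed step size, and an ergodic $O(1/k)$ squared error.
\end{abstract}

\section{Introduction}
Networks of generators, vehicles, and robots operate for long periods, during which links change and agents are restarted or replaced.
A distributed optimization algorithm for such a network should tolerate a time-varying graph.
It should also return to the optimum after its internal variables have become inconsistent.
Each property has been studied extensively, both for consensus optimization and for constraint coupled optimization.

Time-varying graphs are usually handled by a conserved quantity.
In consensus optimization, gradient tracking~\cite{nedic} and the methods in~\cite{sundararajan} preserve a network-wide sum that is fixed by the initialization.
In constraint coupled optimization, the agents trade shares of a resource and preserve the total~\cite{xiao,lakshmanan,camisa}.
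Kim and Ahn~\cite{kim} combine this allocation with an augmented Lagrangian step on time-varying digraphs.
They aim at a fixed step size and short messages that do not disclose the agents' contributions to the constraints, and their allocation variables must start with zero sum.
An error in a conserved sum is never corrected.
Dual methods with diminishing step sizes~\cite{falsone} need no such sum, but they react more and more slowly as time passes.

Initialization-free algorithms are available for fixed graphs.
Examples are proportional-integral estimators~\cite{freeman,kia}, the resource allocation dynamics in~\cite{yi}, and the self-healing methods in~\cite{ridgley}.
The algorithm in~\cite{yun} solves economic dispatch approximately and protects private data, and~\cite{bin} explains why an algorithm of the proportional-integral type is more robust than gradient tracking.
The equilibria of these algorithms depend on the graph, so a change of graph disturbs them.
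Self-stabilization in dynamic networks is possible with messages that grow with the network~\cite{diluna}.
An auxiliary vector of length $N$ is also used for time-varying row stochastic weights in~\cite{liang}.

Existing lower bounds address other restrictions: memoryless smooth averaging~\cite{olshevsky}, anonymous broadcast networks~\cite{hendrickx}, and silent stabilization on a fixed graph~\cite{dolev}.
To our knowledge, they leave open whether a scalable algorithm can be exact on time-varying graphs and also forget its initial state.

In this article, we answer this question in the negative for two classes of discrete-time protocols, and we determine the cost.
The contributions are as follows.
\begin{itemize}
\item First, we treat every differentiable protocol that uses the network through weighted averages of $d$-dimensional messages.
We prove an inequality between its accuracy and its recovery from small inconsistencies within $T$ rounds.
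Exactness together with recovery requires $dT=\Omega(N)$, even on complete graphs with almost uniform doubly stochastic weights.
Simple protocols match this threshold for $d\ge2$, and they match the exponential form of the error floor below it.
\item Second, we treat continuous time-invariant protocols with uniformly convergent states, which may read individual messages and know the current graph.
For $r$ constraints and graphs that are connected over every two rounds, the least memory that makes such a protocol initialization-free is exactly $(N-1)r$ real numbers per agent.
We also find the exact worst-case error with less memory on a dispatch problem.
\item Third, we give an algorithm that attains this memory for strongly convex nonsmooth objectives and Lipschitz convex constraints.
It uses agent labels and row stochastic weights, and it converges from every initial state.
\end{itemize}

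The second result uses the splicing of local configurations familiar from~\cite{dolev,korman}, and a dimension argument in the tradition of~\cite{mount}.
Linearization has been used for lower bounds in~\cite{abelson,olshevsky}.
The main new step is an induction over weight perturbations that the nonlinear protocol cannot detect.

Section~\ref{sec:problem} describes the problem, the protocol classes, and the algorithm.
Section~\ref{sec:analysis} contains the results, Section~\ref{sec:example} evaluates them on examples, and Section~\ref{sec:conclusion} concludes.

\emph{Notation}:
The Euclidean and maximum norms are $\norm{\cdot}$ and $\norm{\cdot}_\infty$.
The vector of ones is $\one$, and $J=\one\one^T/N$.
For $a=(a_1,\dots,a_N)$ we write $\bar a=\frac1N\sum_i a_i$.
For $w\in\R^N$ we write $w\circ a=(w_1a_1,\dots,w_Na_N)$.
The projection onto $\mathcal K$ is $\proj$.

\section{Problem, Algorithm, and Assumptions}\label{sec:problem}
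The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, solve
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x_1,\dots,x_N}\quad&\sum_i f_i(x_i)\\
\text{subject to}\quad&\sum_i(A_ix_i-b_i)=0,\quad\sum_i g_i(x_i)\le0,
\end{aligned}
\end{equation}
with $p$ equalities and $q$ inequalities.
Only agent $i$ knows $(f_i,A_i,b_i,g_i)$.
Let $r=p+q\ge1$, $\mathcal K=\R^p\times\R_+^q$, and $G_i(x)=(A_ix-b_i,g_i(x))$.

\begin{assumption}[Problem Data]\label{asm:data}
Each $f_i$ is real-valued and $\mu$-strongly convex.
Each component of $g_i$ is convex and $L_g$-Lipschitz.
Some feasible point satisfies all inequalities strictly.
\end{assumption}

These are the conditions of~\cite{kim}.
They give a unique solution $\mathbf x^*$ and at least one multiplier $\zeta^*\in\mathcal K$.
We fix $L>0$ with $L\ge\max_i(\norm{A_i}^2+qL_g^2)/\mu$.

In round $k$, agent $i$ hears agent $j$ if $W^k_{ij}>0$.
The algorithm needs only the following condition.
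The lower bounds use doubly stochastic matrices that also satisfy it.

\begin{assumption}[Weight Matrices]\label{asm:network}
Each $W^k$ is row stochastic.
Its diagonal entries and its nonzero entries are at least $\alpha>0$.
The union of the graphs of any $B$ consecutive rounds is strongly connected.
\end{assumption}

\subsection{Problem Reformulation}
Right-hand side allocation replaces the coupled constraints by local constraints with right-hand sides $v_i\in\R^r$, together with the condition $\sum_iv_i=0$.
The role of this condition is already visible in the \emph{dispatch family}
\begin{equation}\label{eq:family}
f_i(x)=\tfrac12\norm{x+2\cdot\one}^2,\qquad G_i(x)=a_i-x,
\end{equation}
where $x\in\R^r$ and the private demand $a_i$ lies in $[-1,1]^r$.
This family satisfies Assumption~\ref{asm:data}, and its solution is
\[
x_i^*=\bar a,\qquad\zeta^*=\bar a+2\cdot\one .
\]
For doubly stochastic weights, the iteration
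\[
x_i^k=a_i+v_i^k,\qquad v_i^{k+1}=v_i^k-x_i^k+\sum_jW^k_{ij}x_j^k
\]
uses $r$ numbers of memory and converges to $\bar a+\bar v^0$.
It is correct exactly when the initial allocations sum to zero.

All lower bounds below are proved on~\eqref{eq:family}.
They therefore apply to every protocol of the stated classes that solves~\eqref{eq:problem}.

\subsection{Classes of Protocols}
The first class restricts the use of the network and places no limit on memory.
For this class we take $r=1$.

\begin{definition}[Mixing Protocol]
A mixing protocol with message dimension $d$ has the form
\begin{align*}
m_i^k&=M_i^k(a_i,s_i^k)\in\R^d,\qquad x_i^k=X_i^k(a_i,s_i^k),\\
s_i^{k+1}&=F_i^k\Big(a_i,s_i^k,\sum_jW^k_{ij}m_j^k\Big),\qquad s_i^0=S_i(a_i).
\end{align*}
The states have arbitrary finite dimensions, and the maps may depend on $N$, $i$, and $k$.
A run with $W^k\equiv J$ is \emph{nominal}.
The protocol is \emph{differentiable at} $a^0\in(-1,1)^N$ if all maps are differentiable at the points visited by the nominal run on $a^0$.
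\end{definition}

This class includes gradient tracking, proportional-integral methods, and the algorithm of~\cite{kim}.
It also allows momentum, push-sum ratios, scheduled restarts, and smooth adaptive gains.
For $0<\sigma<1$, let
\[
\mathcal W_\sigma=\{W\text{ doubly stochastic}:\ |W_{ij}-1/N|\le\sigma/N\ \ \forall i,j\}.
\]
Each of these matrices has a complete graph and contracts disagreement by the factor $\sigma$ in one round.

The \emph{gain} of a scalar function $h$ at $y^0$ is
\[
\limsup_{y\to y^0}\,|h(y)-h(y^0)|/\norm{y-y^0}_\infty .
\]
An estimate $|h(y)|\le c\norm{y-y^0}_\infty$ implies that the gain is at most $c$.
Fix an agent $\ell$, a time $t\ge0$, and a number of rounds $T\ge1$.
We measure two errors.

\emph{Accuracy.}
Use $W^k=J$ for $k<t$, and then use $T$ matrices from $\mathcal W_\sigma$.
Let $\varepsilon(t,T)$ be the supremum, over these matrices, of the gain of $a\mapsto x_\ell^{t+T}-\bar a$ at $a^0$.

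\emph{Recovery.}
Take $N$ instances $a^{(1)},\dots,a^{(N)}$.
Give agent $j$ the demand $a_j^{(j)}$ and the state that it has at time $t$ in the nominal run on $a^{(j)}$.
Then perform $T$ more rounds with the matrix $J$.
Let $\delta(t,T)$ be the gain at $(a^0,\dots,a^0)$ of
\[
(a^{(1)},\dots,a^{(N)})\mapsto x_\ell^{t+T}-\frac1N\sum_ja_j^{(j)} .
\]

The recovery test is mild.
The clock is intact, and each agent holds a legitimate state for its own demand.
The states merely come from different runs, as they do when agents are regrouped.

The second class allows any use of the received messages, but asks that the states come to rest.
Here $r$ is arbitrary.
A \emph{path matrix} is $I-\frac13\Lambda$, where $\Lambda$ is the Laplacian of an undirected path through all agents, possibly with one edge deleted.
Let $\mathcal S_B$ be the set of sequences of path matrices in which any $B$ consecutive graphs have a connected union.

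\begin{definition}[Stationary Protocol]
A stationary protocol has states $s_i\in\R^{n_i}$ and the form
\begin{align*}
m_i^k&=M_i(a_i,s_i^k)\in\R^{d_i},\qquad x_i^k=X_i(a_i,s_i^k),\\
s_i^{k+1}&=F_i\big(a_i,s_i^k,W^k,(m_j^k)_{j:W^k_{ij}>0}\big),
\end{align*}
where the maps are continuous for each fixed $W^k$.
It \emph{settles on} $\mathcal S_B$ if, for each sequence in $\mathcal S_B$, the states started at zero converge uniformly in $a$.
It is \emph{initialization-free on} $\mathcal S_B$ if $x_i^k\to\bar a$ for all $i$, all $a$, all sequences in $\mathcal S_B$, and all initial states.
\end{definition}

\subsection{Algorithm Development}
We now describe the algorithm that attains the memory bound.
For $\zeta\in\mathcal K$, let
\[
x_i(\zeta)=\argmin_x\ f_i(x)+\langle\zeta,G_i(x)\rangle .
\]
Agent $1$ produces a multiplier by an augmented Lagrangian step.
Every other agent takes a dual gradient step from its copy of this multiplier, and agent $1$ averages its copies of the results.
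This arrangement follows the delay-tolerant master--worker method of~\cite{mishchenko}.
The copies are maintained by leader-following consensus, as in distributed Nash equilibrium seeking~\cite{ye}.

In Algorithm~\ref{alg:main}, agent $i$ stores one register $z_{ij}\in\R^r$ for each $j\ne i$.
Its own block $z_{ii}$ is recomputed in every round and is not stored.

\begin{algorithm}[t]
\caption{Initialization-Free Coupled Optimization}\label{alg:main}
\begin{algorithmic}
\State \textbf{Initialization:} arbitrary $z_{ij}^0$ for $j\ne i$; $\tau=\rho/(N-1)$.
\For{$k=0,1,\dots$}
\State Agent $1$:
\State\quad $y_1^k\gets\frac1{N-1}\sum_{j\ge2}z_{1j}^k$
\State\quad $x_1^k\gets\argmin_x f_1(x)+\frac1{2\tau}\norm{\proj(y_1^k+\tau G_1(x))}^2$
\State\quad $z_{11}^k\gets\proj(y_1^k+\tau G_1(x_1^k))$
\State Each agent $i\ge2$:
\State\quad $y_i^k\gets z_{i1}^k$,\quad $x_i^k\gets x_i(\proj(y_i^k))$
\State\quad $z_{ii}^k\gets\proj(y_i^k)+\rho\,G_i(x_i^k)$
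\State Each agent $i$ broadcasts $(z_{i1}^k,\dots,z_{iN}^k)$ and sets
\State\quad $z_{ij}^{k+1}\gets\sum_lW^k_{il}z_{lj}^k$ for all $j\ne i$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
Both lower bounds need a demand pattern that is large at most agents and is invisible to a given set of measurements.
We begin with the topological fact that supplies it.

\begin{lemma}\label{lem:cube}
Let $h:[-1,1]^m\to\R^n$ be continuous and odd.
Then $h$ has a zero with at most $n$ coordinates in $(-1,1)$.
\end{lemma}
\begin{IEEEproof}
If $n\ge m$, take the origin.
Otherwise, let $Y$ be the set of points of the cube with at most $n$ coordinates in $(-1,1)$.
This is the $n$-skeleton of the cube.
By cellular approximation~\cite{hatcher}, every continuous map from the sphere $\mathbb S^j$ to $Y$ extends to the ball when $j<n$.

Following~\cite[Ch.~5]{matousek}, map $\mathbb S^0$ to two opposite vertices.
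An odd map $\mathbb S^j\to Y$ with $j<n$ extends to the upper hemisphere of $\mathbb S^{j+1}$, and then to the lower hemisphere by oddness.
We obtain an odd continuous map $\mathbb S^n\to Y$.
Its composition with $h$ has a zero by the Borsuk--Ulam theorem.
\end{IEEEproof}

The main result relates accuracy, recovery time, and message dimension.

\begin{theorem}\label{thm:tradeoff}
Consider the dispatch family with $r=1$, and let $0<\sigma<1$ and $\theta=1-(2dT+2)/N$.
\begin{enumerate}
\item[(a)] If $\theta>0$, then every mixing protocol that is differentiable at $a^0$ satisfies, for every $\ell$ and $t$,
\begin{equation}\label{eq:tradeoff}
\delta(t,T)+\Big[\Big(1+\frac1{\theta\sigma}\Big)^T-1\Big]\varepsilon(t,T)\ \ge\ \theta .
\end{equation}
\item[(b)] Suppose that the protocol is differentiable at $a^0=0$ and that $|x_\ell^k-\bar a|\le\varepsilon_k\norm{a}_\infty$ for all sequences in $\mathcal W_\sigma$, where $\varepsilon_k\to0$.
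Then $\liminf_{t\to\infty}\delta(t,T)\ge\theta$.
In particular, if $\delta(t,T)\le1/2$ for arbitrarily large $t$, then
\[
T\ge\frac{N-4}{4d}.
\]
\item[(c)] In each of the following cases, some differentiable mixing protocol has $\delta(t,T)=0$ and the stated accuracy for all $t$:
\begin{align*}
\varepsilon(t,T)&=0&&\text{if }\lfloor d/2\rfloor T\ge N,\\
\varepsilon(t,T)&\le\sigma^T&&\text{if }d\ge T,\\
\varepsilon(t,T)&\le\sigma^{\lfloor T/2\rfloor}&&\text{if }d\ge1,\ T\ge2 .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tradeoff}.
\end{IEEEproof}

\begin{remark}
If $dT\le(N-4)/8$ and $\delta\le1/2$, then~\eqref{eq:tradeoff} gives $\varepsilon\ge\frac14(3\sigma/7)^T$, however long the protocol has already run.
Thus, for $\sigma\le1/2$ and $T\ge2$, periodic restarting obtains the best possible number of correct digits up to a constant factor.
Exactness becomes possible when $dT$ is of order $N$, which is enough communication to announce every demand separately.
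\end{remark}

\begin{remark}
The gain $\delta$ concerns small inconsistencies.
A nonlinear protocol may reduce a large error quickly, for example by clipping its output against a fresh coarse average.
Theorem~\ref{thm:tradeoff} does not exclude this.
It excludes a fast recovery estimate that is proportional to the size of the inconsistency, which is the form provided by exponential stability.
\end{remark}

For stationary protocols that settle, the obstruction also applies to large errors and needs no derivatives.
Fix a periodic sequence in $\mathcal S_B$, $B\in\{1,2\}$, that contains every matrix occurring in $\mathcal S_B$.
For $B=2$, one can list all path matrices and insert a full path after each.
The limit $s^*(a)$ reached from zero under this sequence is called the \emph{rest state}, and its messages are the \emph{rest messages}.

\begin{theorem}\label{thm:memory}
Consider a stationary protocol on the dispatch family, and let $\ell\in\mathcal V$.
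\begin{enumerate}
\item[(a)] If the protocol settles on $\mathcal S_2$, then there are an instance, an initial state, and a sequence in $\mathcal S_2$ such that
\begin{equation}\label{eq:memory}
\norm{x_\ell^k-x_\ell^*}_\infty\ge1-\frac{1+\lfloor n_\ell/r\rfloor}{N}\quad\text{for all }k .
\end{equation}
\item[(b)] If it settles and is initialization-free on $\mathcal S_2$, then $n_\ell\ge(N-1)r$, and $(a_\ell,s_\ell^*(a))$ determines all of $a$.
\item[(c)] If it settles and is initialization-free on $\mathcal S_1$, then the rest messages of any two agents $\ell\ne\ell'$ determine all of $a$, and $d_\ell+d_{\ell'}\ge Nr$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The map $a\mapsto s^*(a)$ is continuous, being a uniform limit of continuous maps.
Each matrix recurs in the periodic sequence, so $s^*(a)$ is a fixed point of the update for every matrix occurring in $\mathcal S_B$.
Given two instances $a,a'$ and a set $S\subset\mathcal V$, we form their \emph{splice} as follows.
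Agents in $S$ take their demands and rest states from $a'$, and all other agents take them from $a$.

Let $B=2$.
Suppose that $a_\ell=a'_\ell$ and $s^*_\ell(a)=s^*_\ell(a')$, and let $\ell\notin S$.
We claim that the splice stays fixed under some sequence in $\mathcal S_2$.
If $S$ or $S'=\mathcal V\setminus(S\cup\{\ell\})$ is empty, the splice is a rest state and the claim holds.
Otherwise, arrange the agents on a path in the order $S,\ell,S'$, and delete the two edges at $\ell$ alternately.
In each of the two graphs, each connected component agrees entirely with the rest state of $a$ or with that of $a'$.
Both rest states are fixed under this matrix, so no state changes.

(a) Set $a_\ell=0$ and apply Lemma~\ref{lem:cube} to $s^*_\ell(a)-s^*_\ell(-a)$ as a function of the other $(N-1)r$ coordinates.
We obtain $a$ with $s^*_\ell(a)=s^*_\ell(-a)$ such that at most $n_\ell$ of these coordinates differ from $\pm1$.
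Hence some component $\nu\in\{1,\dots,r\}$ satisfies
\[
\beta:=\frac1N\sum_j|a_{j\nu}|\ge\frac{N-1-\lfloor n_\ell/r\rfloor}{N}.
\]
Splice $a$ and $-a$ once with $S=\{j\ne\ell:a_{j\nu}<0\}$ and once with $S=\{j\ne\ell:a_{j\nu}\ge0\}$.
The optimal solutions of the two splices have $\nu$th components $\beta$ and $-\beta$.
By the claim, agent $\ell$ keeps the same output forever in both.
Its error is therefore at least $\beta$ in one of them.

(b) If $n_\ell<(N-1)r$, the right side of~\eqref{eq:memory} is positive, so the protocol is not initialization-free.
Next, suppose that $a$ and $a'$ give the same pair $(a_\ell,s_\ell^*)$, and splice them with $S=\{j\}$, $j\ne\ell$.
The output of agent $\ell$ remains $\bar a$, and it must equal the average demand of the splice.
Thus $a_j=a'_j$.

(c) Suppose that $a$ and $a'$ give the same rest messages at $\ell$ and $\ell'$.
For a set $S$ with $\ell'\in S$ and $\ell\notin S$, use a fixed path whose only edge between $S$ and its complement is $\{\ell,\ell'\}$.
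Every agent in the splice receives the messages of its own rest state, so the splice is fixed.
The outputs of $\ell$ and $\ell'$ show that its average demand equals both $\bar a$ and $\bar a'$.
Hence $\sum_{j\in S}(a_j-a_j')=0$ for all such $S$.
The choices $S=\{\ell'\}$ and $S=\{\ell',j\}$, together with $\bar a=\bar a'$, give $a=a'$.
If $d_\ell+d_{\ell'}<Nr$, Lemma~\ref{lem:cube} would give $a\ne0$ with the same two rest messages as $-a$, a contradiction.
\end{IEEEproof}

\begin{remark}
The bound~\eqref{eq:memory} is exact for $n_\ell\le(N-1)r$.
Select $\lfloor n_\ell/r\rfloor$ agents other than $\ell$, and let all agents track their demands by leader-following consensus.
Agent $\ell$ adds these copies to its own demand and divides by $N$.
Its worst limiting error is the right side of~\eqref{eq:memory}.
In the worst case, therefore, no settling protocol improves on copying a few demands and ignoring the rest.
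Parts (b) and (c) also show that an initialization-free protocol of this class discloses every contribution $G_j(x_j^*)=a_j-\bar a$.
\end{remark}

Finally, we show that the memory in Theorem~\ref{thm:memory}(b) suffices for the general problem.
For a multiplier $\zeta^*$, define $z_1^*=\zeta^*$ and $z_j^*=\zeta^*+\rho G_j(x_j^*)$ for $j\ge2$.

\begin{theorem}\label{thm:algorithm}
Let Assumptions~\ref{asm:data} and~\ref{asm:network} hold, and let $0<\rho\le1/L$.
From any initial state, the registers of Algorithm~\ref{alg:main} converge, and
\begin{equation}\label{eq:rate}
\sum_{k=0}^\infty\norm{\mathbf x^k-\mathbf x^*}^2\le\frac{4D^2N^4}{\alpha^{4D}}\cdot\frac{R^2}{\rho\mu},
\end{equation}
where $D=(N-1)B$ and $R=\max_{i\ne j}\norm{z_{ij}^0-z_j^*}$.
On the dispatch family, it is a stationary protocol that settles and is initialization-free on $\mathcal S_1$ and $\mathcal S_2$, with $n_i=(N-1)r$ and $d_i=Nr$.
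\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:algorithm}.
\end{IEEEproof}

\begin{remark}
By convexity,~\eqref{eq:rate} gives an $O(1/k)$ squared error for the running average of $\mathbf x^k$.
We make no claim that its constant is optimal.
The memory is optimal in the class of Theorem~\ref{thm:memory}, and the largest message dimension is optimal within a factor of two.
\end{remark}

\section{Numerical Example}\label{sec:example}
The numbers in this section are evaluations of formulas, not simulations.
The example in~\cite{kim} has $N=20$ and $r=26$, and each agent stores $52$ numbers and sends $26$.
For these sizes, Theorem~\ref{thm:memory} requires $494$ stored numbers per agent.
It also requires at least $260$ numbers per message for all but one agent.
A settling protocol with $52$ stored numbers has worst-case error at least $0.85$ on the dispatch family.
An agent that never communicates and outputs $a_\ell/N$ has worst-case error $0.95$.

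For Theorem~\ref{thm:tradeoff}, take $N=10^4$, $d=10$, and $\sigma=1/2$.
Plain averaging halves disagreement in one round, but an exact differentiable mixing protocol needs at least $250$ rounds to reach $\delta\le1/2$ late in its run.
Reaching $\delta\le1/2$ in $10$ rounds forces $\varepsilon\ge7\cdot10^{-6}$, and $\varepsilon\le2^{-10}$ is attainable.

Our proofs do not use the convergence estimate in~\cite[Theorem~1]{kim}, which needs a further restriction on the weights.
To see this, take $N=2$, $f_i(x)=x^2/2$, $A_i=1$, and no inequalities.
Use the admissible parameters $\rho=1/4$ and $\gamma=4$ of that paper, with $W_{11}=W_{22}=0.1$ and $W_{12}=W_{21}=0.9$.
Let $u^k=u_1^k-u_2^k$ be the difference of its multipliers, and let $w^k=\rho(b_1+v_1^k-b_2-v_2^k)$.
For $k\ge1$, its iteration gives
\[
\tfrac54u^{k+1}=-\tfrac45u^k-w^k,\qquad w^{k+1}=w^k+\tfrac95u^{k+1}.
\]
The characteristic polynomial $25\lambda^2+27\lambda-16$ has a root below $-1.5$.
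Thus the iterates diverge for generic $b$ and $u^0$.

\section{Conclusion}\label{sec:conclusion}
We determined the cost of removing zero-sum initialization on time-varying networks for two classes of protocols.
An exact differentiable mixing protocol needs $\Omega(N/d)$ rounds to recover from small inconsistencies.
A continuous stationary protocol that settles on jointly connected graphs needs exactly $(N-1)r$ numbers of memory, and it cannot keep the demands private.
The results do not cover protocols that both read individual messages and never settle, such as clocked flooding, or discontinuous dynamics in continuous time.
It remains open whether the threshold in Theorem~\ref{thm:tradeoff} grows to order $Nr$ with $r$ constraints.

\appendices
\section{Preliminaries for Proofs}
\subsection{Local Lagrangians}
Let $\zeta,\zeta'\in\mathcal K$, $x=x_i(\zeta)$, and $x'=x_i(\zeta')$.
Adding the strong convexity inequalities of the two Lagrangians gives
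\begin{equation}\label{eq:monotone}
\langle\zeta-\zeta',G_i(x)-G_i(x')\rangle\le-\mu\norm{x-x'}^2 .
\end{equation}
The choice of $L$ gives $\norm{G_i(x)-G_i(x')}^2\le\mu L\norm{x-x'}^2$.
In particular, $x_i(\cdot)$ is continuous.

The function $\frac12\norm{\proj(\cdot)}^2$ is convex, has gradient $\proj$, and is nondecreasing in its last $q$ arguments.
By the subdifferential chain rule, $x$ solves the subproblem of agent $1$ with input $y$ if and only if
\begin{equation}\label{eq:augmented}
x=x_1(\zeta),\qquad\text{where }\zeta=\proj(y+\tau G_1(x)).
\end{equation}

\subsection{Local Steps of Algorithm~\ref{alg:main}}
Suppose that agent $i$ produces $(x,z)$ and $(x',z')$ as its values of $(x_i,z_{ii})$ from the inputs $y$ and $y'$.
Then
\begin{equation}\label{eq:local}
\norm{z-z'}^2+\tau\mu\norm{x-x'}^2\le\norm{y-y'}^2 .
\end{equation}
For $i\ge2$, expanding the square and using~\eqref{eq:monotone} gives
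\[
\norm{z-z'}^2\le\norm{y-y'}^2-\rho\mu(2-\rho L)\norm{x-x'}^2 .
\]
This implies~\eqref{eq:local} because $\tau\le\rho\le1/L$.
For $i=1$, firm nonexpansiveness of $\proj$, together with~\eqref{eq:monotone} and~\eqref{eq:augmented}, gives
\[
\norm{z-z'}^2\le\langle z-z',y-y'\rangle-\tau\mu\norm{x-x'}^2 .
\]
Young's inequality then yields~\eqref{eq:local}.

For any multiplier $\zeta^*$, we have $x_i(\zeta^*)=x_i^*$ and
\begin{equation}\label{eq:kkt}
\zeta^*=\proj\Big(\zeta^*+\tau\sum_iG_i(x_i^*)\Big).
\end{equation}
Conversely, these conditions characterize the multipliers.
Hence the registers $z_{ij}=z_j^*$ produce $x_i=x_i^*$ and $z_{ii}=z_i^*$ at every agent.

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}
A nonlinear protocol can use its messages to measure the weights.
We first restrict attention to perturbations that these measurements miss.
We then show by backward induction that insensitivity to such perturbations prevents recovery.

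\subsection{Undetectable perturbations}
Renumber the rounds $t,\dots,t+T-1$ as $0,\dots,T-1$, and append $a_i$ to the state of agent $i$.
In the nominal run on $a^0$, the messages of each round form an $N\times d$ matrix.
Let $Z\subset\R^N$ be spanned by $\one$ and the columns of these $T$ matrices.
Then $\dim Z\le dT+1$.

Call a matrix $E$ \emph{masked} if $J+E\in\mathcal W_\sigma$ and $EZ=\{0\}$.
If $W^k=J+E^k$ with every $E^k$ masked, then by induction on $k$ the run on $a^0$ coincides with the nominal run.
By the chain rule, first-order state variations obey
\begin{equation}\label{eq:linear}
\xi_i^{k+1}=U_i^k\xi_i^k+V_i^k\sum_j(J+E^k)_{ij}C_j^k\xi_j^k .
\end{equation}
The Jacobians $U_i^k$, $V_i^k$, and $C_i^k$ are evaluated on the nominal run, so they do not depend on the masked matrices.
The variation of the final output of agent $\ell$ is a fixed linear function of $\xi_\ell^T$.

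Let $o_k(\xi;E)$ be this output variation when~\eqref{eq:linear} starts from $\xi$ at time $k$ and uses the masked sequence $E=(E^k,\dots,E^{T-1})$.
Define
\[
o_k(\xi)=o_k(\xi;0),\qquad|\xi|_k=\sup_E|o_k(\xi;E)| .
\]
The map $o_k$ is linear, and $|\cdot|_k$ is a seminorm.
Also let
\[
Q=\{w\in[-1,1]^N:\bar w=0\},\qquad\kappa=1+\frac1{\theta\sigma}.
\]

\subsection{The backward induction}
\begin{lemma}\label{lem:induction}
Let $0\le k\le T$, and let $w\mapsto\xi(w)$ be a linear map from $\R^N$ to the state variations at time $k$.
Suppose that $|\xi(w)|_k\le\eta$ for all $w\in Q$.
Then some $w\in Q$ satisfies $\norm{w}^2\ge\theta N$ and
\[
|o_k(w\circ\xi(w))|\le(\kappa^{T-k}-1)\,\eta .
\]
\end{lemma}
\begin{IEEEproof}
We use backward induction on $k$.
Define the free response by $\tilde\xi^k=\xi(w)$ and $\tilde\xi_i^{h+1}=U_i^h\tilde\xi_i^h$.
Impose on $w$ the linear conditions
\begin{equation}\label{eq:conditions}
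w_\ell=0,\quad w\perp Z,\quad\sum_iC_i^h\tilde\xi_i^h=0\ \ (k\le h<T).
\end{equation}
These are at most $2dT+2$ scalar conditions.
By Lemma~\ref{lem:cube}, they have a solution $w\in[-1,1]^N$ with $\norm w^2\ge N-2dT-2=\theta N$.
Since $\one\in Z$, we have $w\in Q$.
Fix this $w$, and for $k\le h<T$ and $u\in\R^N$ put
\[
v^h=\frac1N\sum_iw_iC_i^h\tilde\xi_i^h,\qquad\iota^h(u)=(u_iV_i^hv^h)_{i\in\mathcal V}.
\]
Thus $\iota^h(u)$ is a state variation at time $h+1$, linear in $u$.

\emph{Step 1: decomposition of the output.}
The free response of $w\circ\xi(w)$ is $w\circ\tilde\xi^h$.
It vanishes at agent $\ell$, and its average message in round $h$ is $v^h$.
Subtract it from the solution of~\eqref{eq:linear} with $E=0$ and initial value $w\circ\xi(w)$.
The difference starts at zero and obeys the same recursion with the added input $\iota^h(\one)$ in round $h$.
Therefore
\begin{equation}\label{eq:decomposition}
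o_k(w\circ\xi(w))=\sum_{h=k}^{T-1}o_{h+1}(\iota^h(\one)).
\end{equation}
For $k=T$ the sum is empty, which proves the base case.

\emph{Step 2: zero-sum inputs have a small effect.}
Fix $h$ and $u\in Q$.
The matrices $\pm\sigma uw^T/N$ have zero row and column sums, have entries of magnitude at most $\sigma/N$, and vanish on $Z$.
They are therefore masked.
Start~\eqref{eq:linear} from $\xi(w)$, use $E=0$ before round $h$, and use one of these two matrices in round $h$.
By the last condition in~\eqref{eq:conditions}, the solution equals the free response up to time $h$.
At time $h+1$ it equals $\tilde\xi^{h+1}\pm\sigma\iota^h(u)$.
Any masked continuation is allowed in the definition of $|\xi(w)|_k$, so both variations have seminorm at most $\eta$.
Taking half their difference gives
\begin{equation}\label{eq:zerosum}
|\iota^h(u)|_{h+1}\le\eta/\sigma\qquad\text{for all }u\in Q .
\end{equation}

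\emph{Step 3: the uniform input has a small effect.}
By~\eqref{eq:zerosum}, the induction hypothesis applies to the map $\iota^h$ at time $h+1$.
It gives $u\in Q$ such that $y=u\circ u$ satisfies $\bar y\ge\theta$.
Since $u\circ\iota^h(u)=\iota^h(y)$, it also gives
\[
|o_{h+1}(\iota^h(y))|\le(\kappa^{T-h-1}-1)\,\eta/\sigma .
\]
Because $y\in[0,1]^N$, the vector $y-\bar y\one$ belongs to $Q$.
Thus~\eqref{eq:zerosum} yields $|o_{h+1}(\iota^h(y-\bar y\one))|\le\eta/\sigma$.
Subtracting and dividing by $\bar y$, we obtain
\[
|o_{h+1}(\iota^h(\one))|\le\frac{\kappa^{T-h-1}\eta}{\theta\sigma}=(\kappa-1)\kappa^{T-h-1}\eta .
\]
Summing over $h$ in~\eqref{eq:decomposition} completes the induction.
\end{IEEEproof}

\subsection{The lower bounds}
Return to the original time index.
Let $\xi(w)$ be the derivative of the nominal state at time $t$, taken at $a^0$ in the direction $w$.
For $w\in Q$ the average demand does not change in this direction.
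Hence the hypothesis of Lemma~\ref{lem:induction} holds at the start of the window with $\eta=\varepsilon(t,T)$, which we may assume finite.
Let $w$ be given by the lemma.

In the recovery test, choose $a^{(j)}=a^0+\lambda w_jw$ and differentiate at $\lambda=0$.
The state variation is $w\circ\xi(w)$, and the variation of the correct answer is $\norm w^2/N$.
The direction has maximum norm at most one, so
\[
\delta(t,T)\ge\frac{\norm w^2}N-|o_0(w\circ\xi(w))|\ge\theta-(\kappa^T-1)\,\varepsilon(t,T).
\]
This proves (a).
Part (b) is trivial if $\theta\le0$.
Otherwise, use $\varepsilon(t,T)\le\varepsilon_{t+T}$ and let $t\to\infty$.

\subsection{Protocols for part (c)}
Suppose that $\lfloor d/2\rfloor T\ge N$.
Let the agents speak in cyclic order, $\min\{\lfloor d/2\rfloor,N\}$ of them in each round.
Speaker $j$ sends $(a_j,1)$ in two coordinates reserved for it, and all other agents send zero there.
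Each receiver divides $W_{ij}a_j$ by $W_{ij}>0$ and overwrites its copy of $a_j$.
The output is the mean of the copies.
Any $T$ consecutive rounds refresh all copies, so $\varepsilon=\delta=0$.

If $d\ge T$, start a new averaging run from $a$ in every round, carry the $T$ active runs in separate coordinates, and output the run of age $T$.
The output at time $t+T$ does not depend on the state at time $t$, and it is exact under the matrix $J$.
Thus $\delta=0$.
For doubly stochastic matrices,
\[
W^{t+T-1}\cdots W^t-J=(W^{t+T-1}-J)\cdots(W^t-J).
\]
Each factor on the right has absolute row sums at most $\sigma$, so $\varepsilon\le\sigma^T$.

For the last case, restart a single averaging run from $a$ every $\lfloor T/2\rfloor$ rounds, and output the last completed run.
At time $t+T$, this run started no earlier than time $t$.
The same calculation gives $\delta=0$ and $\varepsilon\le\sigma^{\lfloor T/2\rfloor}$.

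\section{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}
We weight the register errors by the distribution of a random walk that runs backward in time, as in the comparison functions of~\cite{touri}.

\subsection{Deriving the error recursion}
For $i\ne j$, let $e_{ij}^k=\norm{z_{ij}^k-z_j^*}^2$.
The \emph{input registers} of agent $j$ are $(j,1)$ if $j\ge2$, and $(1,2),\dots,(1,N)$ if $j=1$.
Let $\hat e_j^k$ be the mean of $e^k$ over the input registers of agent $j$.
The variance identity for a convex combination, the bound $W^k_{ii}\ge\alpha$, and~\eqref{eq:local} give
\begin{equation}\label{eq:recursion}
\begin{aligned}
e_{ij}^{k+1}\le{}&\sum_{l\ne j}W^k_{il}e_{lj}^k+W^k_{ij}\hat e_j^k-\alpha\norm{z_{ij}^{k+1}-z_{ij}^k}^2\\
&-\tau\mu W^k_{ij}\norm{x_j^k-x_j^*}^2 .
\end{aligned}
\end{equation}
In particular, $\max_{i\ne j}e_{ij}^k$ is nonincreasing.

The first two terms define a walk on the registers.
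From $(i,j)$ at time $k+1$, it selects $l$ with probability $W^k_{il}$.
If $l\ne j$, it moves to $(l,j)$ at time $k$.
If $l=j$, it \emph{visits agent $j$ in round $k$} and moves to a uniformly chosen input register of $j$.
Start the walk uniformly at a time $H$.
Let $\pi^k$ be its distribution at time $k$, and let $\omega_j^k=\sum_{i\ne j}\pi_{ij}^{k+1}W^k_{ij}$ be the probability of a visit to $j$ in round $k$.

\subsection{Bounding the weights}
By Assumption~\ref{asm:network}, any $D$ consecutive rounds contain a time-ordered path, with waiting allowed, from any agent $j$ to any agent $i$.
A walk that starts at $(i,j)$ can follow this path backward until it first visits $j$.
It therefore visits $j$ within $D$ rounds with probability at least $\alpha^D$.
The walk can also wait at any register with probability at least $\alpha$ per round.
Hence it ends these $D$ rounds at any prescribed input register of $j$ with probability at least $\alpha^D/N$.

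At most three such moves, of the form $(i,j)\to(j,1)\to(1,j')\to(j',1)$, lead from any register to any input register.
Consequently, every input register has
\[
\pi^k_{ij}\ge c:=\alpha^{3D}/N^3\qquad(0\le k\le H).
\]
For $k>H-3D$, this bound follows by waiting from the uniform initial distribution.
Each $j$ is the second index of some input register.
Thus the sum of $\omega_j^k$ over any $D$ consecutive rounds before $H$ is at least $c\alpha^D$.

\subsection{Summing the errors}
Multiply~\eqref{eq:recursion} by $\pi_{ij}^{k+1}$ and sum over all registers and all $k<H$.
The weighted errors telescope, and we obtain
\begin{equation}\label{eq:sum}
\begin{aligned}
&\alpha c\sum_{k<H}\ \sum_{(i,j)\text{ input}}\norm{z_{ij}^{k+1}-z_{ij}^k}^2\\
&\qquad+\tau\mu\sum_{k<H}\sum_j\omega_j^k\norm{x_j^k-x_j^*}^2\le R^2 .
\end{aligned}
\end{equation}
Divide time into consecutive windows $I$ of length $D$.
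Since $H$ is arbitrary,~\eqref{eq:local} and~\eqref{eq:sum} imply
\begin{align*}
\tau\mu\sum_k\norm{\mathbf x^{k+1}-\mathbf x^k}^2&\le\frac{R^2}{\alpha c},\\
\tau\mu\sum_I\sum_j\min_{h\in I}\norm{x_j^h-x_j^*}^2&\le\frac{R^2}{c\alpha^D}.
\end{align*}
For $k\in I$, the Cauchy--Schwarz inequality gives
\[
\norm{x_j^k-x_j^*}^2\le2\min_{h\in I}\norm{x_j^h-x_j^*}^2+2D\sum_{h\in I}\norm{x_j^{h+1}-x_j^h}^2 .
\]
Summing yields $\tau\mu\sum_k\norm{\mathbf x^k-\mathbf x^*}^2\le4D^2R^2/(c\alpha^D)$.
This proves~\eqref{eq:rate}, since $\tau\ge\rho/N$.

\subsection{Convergence of the registers}
By~\eqref{eq:local} and~\eqref{eq:sum}, $z_{jj}^{k+1}-z_{jj}^k\to0$.
Each $z_{ij}^{k+D}$ is a convex combination of the blocks $z_{jj}^h$ with $k\le h<k+D$ and of the registers $z_{lj}^k$ with $l\ne j$.
The registers have total weight at most $1-\alpha^D$.
It follows that $z_{ij}^k-z_{jj}^k\to0$ for all $i$ and $j$.

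The registers are bounded, so $z_{11}^k$ converges along a subsequence to some $\zeta\in\mathcal K$.
Since $\mathbf x^k\to\mathbf x^*$, along this subsequence $z_{i1}^k\to\zeta$ and $z_{ij}^k\to\zeta+\rho G_j(x_j^*)$ for $j\ge2$.
Passing to the limit in the local steps shows that $x_i(\zeta)=x_i^*$ for all $i$ and that $\zeta$ satisfies~\eqref{eq:kkt}.
Thus $\zeta$ is a multiplier.
With $\zeta^*=\zeta$, the nonincreasing sequence $\max_{i\ne j}e_{ij}^k$ has a subsequence tending to zero, so all registers converge.

On the dispatch family, the multiplier is unique and continuous in $a$, and the maps of the algorithm are continuous.
The functions $a\mapsto\max_{i\ne j}e_{ij}^k$ are then continuous and decrease to zero on a compact set.
By Dini's theorem, the convergence is uniform.
Finally, all sequences in $\mathcal S_1\subset\mathcal S_2$ satisfy Assumption~\ref{asm:network} with $\alpha=1/3$ and $B=2$, which completes the proof.

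\end{document}
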